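# Primal-dual algorithm for distributed optimization on signed networks without structural balance or constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fixed-step primal-dual algorithm of Ren, Li, Xi, Pan and Shao for convex problems with local domains, local constraint sets and Lipschitz gradients on a static undirected signed network. Its known convergence theorem needs structural balance, connected induced subgraphs and a constraint qualification. Without these assumptions, bipartite consensus may be infeasible and multipliers may not exist. We analyze the unchanged algorithm through a two-level problem: minimize the signed disagreement, and then minimize the cost among the minimizers. If the solution set of this problem is nonempty and bounded, the iterates approach it without averaging, and the squared disagreement exceeds its minimum by $O(1/k)$. If moreover the solution is unique, or the costs and finitely many convex functions defining the constraints are analytic, the iterates converge to a point. Examples show that the exponent is optimal, that boundedness cannot be omitted for general convex data, and that compact constraint sets alone do not give convergence to a point.

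**Key Words:** distributed optimization, signed network, structural imbalance, infeasible convex problem, primal-dual method, last iterate.

## 1 Introduction

Signed graphs model networks in which some agents cooperate and others oppose each other [1]. Ren et al. [2] studied constrained optimization on such networks, with each cost depending on only some components of the variable, as in [3]. Their algorithm, which is related to that of [4], takes one projected gradient step and one multiplier step per iteration. Theorem 1 of [2] states that the estimates converge, up to sign, to an optimal solution. It assumes that the graph is structurally balanced, that the agents sharing each component form a connected subgraph, and that the constraint sets satisfy a relative interior condition.

These assumptions supply the saddle point at which the Lyapunov function of [2] is centered. One negative cycle can destroy it. Such a cycle forces a component to vanish at every agreement point, and the local constraints may forbid this. The multipliers then diverge. Shifting the agreement constraint to the nearest feasible one need not restore a saddle point, even when the only constraint set is a disc (Example 1).

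Several works treat splitting methods without a saddle point. For the primal-dual hybrid gradient method with linear constraints and a bounded solution set, Malitsky [5] proved optimality of the cluster points of the *averaged* iterates without multipliers. Ryu, Liu and Yin [6] obtained averaged and limit inferior statements on the objective values of Douglas–Rachford splitting under strong duality. Bauschke and Moursi [7] proved convergence of its shadow sequence for inconsistent problems, under a hypothesis that amounts to a multiplier for the shifted problem. The works [8, 9] extract infeasibility certificates from diverging iterates.

The closest results concern the augmented Lagrangian method, which is known to approach solutions of the nearest feasible problem; see [10, 11] and especially Andrews, Carpentier and Taylor [12]. That method solves its subproblems exactly or with vanishing errors, so it can be analyzed as a proximal point method on the dual. A single gradient step comes with no such error guarantee.

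This paper makes two contributions.

First, we analyze the algorithm of [2] on an arbitrary undirected signed graph, for convex costs with Lipschitz gradients. If the points of least cost among those of least disagreement form a nonempty bounded set, the iterates approach this set and the excess squared disagreement is $O(1/k)$. To our knowledge, this is the first such last-iterate result for a single-loop primal-dual method that needs neither feasibility nor a multiplier for the shifted problem.

Second, we prove convergence to a point when that bounded set is a singleton or the data are faithfully convex, for example analytic. We also prove it, without boundedness, when the shifted problem has a multiplier. This last case is the analogue of [7] and contains Theorem 1 of [2].

Section 2 gives the setting. Section 3 recalls the algorithm and identifies the problem that it solves. Section 4 proves the main theorem, Section 5 shows the limits of its conclusions, and Section 6 concludes.

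*Notations:* Norms are Euclidean. The projection onto a closed convex set $C$ is $\mathbf P_C$, and $\operatorname{ri}C$ is the relative interior of $C$. The letter $c$ denotes positive constants that are independent of the iteration index and may change from line to line.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $G(V,E)$ be an undirected graph on $V=\{1,\dots,N\}$ with edge signs $a_{ij}=a_{ji}\in\{1,-1\}$. A cycle is *negative* if the product of its signs is $-1$. The graph is *structurally balanced* if $a_{ij}=\sigma_i\sigma_j$ on all edges for some $\sigma\in\{1,-1\}^N$. This holds exactly when there is no negative cycle [1].

A finite convex function is *faithfully convex* [13] if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Real-analytic convex functions and strictly convex functions are faithfully convex. The property is preserved by composition with affine maps. It is also preserved by sums, since a sum of convex functions is affine on a segment only if each term is.

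**Lemma 1.** *Let $F$ be convex and differentiable, with $\nabla F$ being $l$-Lipschitz on a closed convex set $C$. For all $X,Y,X',Y'\in C$,*
$$\langle\nabla F(X)-\nabla F(Y),X'-Y'\rangle\ge-\tfrac l4\|(X'-Y')-(X-Y)\|^2 .$$

*Proof.* The case $l=0$ is trivial. Otherwise we use the Baillon–Haddad theorem in the form of [14]: on an open convex set, an $l$-Lipschitz gradient of a convex function is $1/l$-cocoercive. Let $q$ be the projection of $\nabla F(X)-\nabla F(Y)$ onto the subspace parallel to the affine hull of $C$. Applying the theorem on $\operatorname{ri}C$ and using continuity gives $\langle q,X-Y\rangle\ge\|q\|^2/l$. The left side of the claim is therefore at least $\|q\|^2/l-\|q\|\,\|(X'-Y')-(X-Y)\|$. Minimizing over $\|q\|$ completes the proof. □

**Lemma 2.** ([15], Corollary 8.6.1) *If a finite convex function $g$ is constant on a line with direction $u$, then $g(X+tu)=g(X)$ for all $X$ and all $t\in\mathbb R$.*

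### 2.2 Problem Formulation

The problem of [2] is
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_{S_i})\quad\text{s.t.}\quad x_{S_i}\in\Omega_i,\ i\in V. \tag{1}$$
The sets $S_i$ cover $\{1,\dots,n\}$, and $x_{S_i}$ collects the components indexed by $S_i$. Let $\Omega^*$ be the solution set of (1). Let $G_p(V_p,E_p)$ be the subgraph induced by $V_p=\{i:p\in S_i\}$.

Our only standing assumption is the following.

**Assumption 1.** *Each $\Omega_i$ is nonempty, closed and convex. Each $f_i:\mathbb R^{|S_i|}\to\mathbb R$ is convex and differentiable, and $\nabla f_i$ is $l$-Lipschitz on $\Omega_i$.*

We call the data *faithfully convex* if every $f_i$ is faithfully convex and every $\Omega_i$ is defined by finitely many inequalities $g\le0$ with $g$ faithfully convex. This covers, for instance, quadratic or logistic costs with convex polynomial constraints.

## 3 Algorithm Design

Agent $i$ has an arbitrary sign $\sigma_i\in\{1,-1\}$ and an estimate $x^i=(x^i_p)_{p\in S_i}$. Stack the estimates into $X$ and put
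$$F(X)=\sum_i f_i(\sigma_ix^i),\qquad \mathcal X=\{X:x^i\in\sigma_i\Omega_i\text{ for all }i\}.$$
Let $BX$ have the entries $x_p^i-a_{ij}x_p^j$, for all $p$ and all $(i,j)\in E_p$ with $i<j$. Thus $\|BX\|$ measures the signed disagreement. Put $L=B^TB$, and let $\kappa_1$ be its largest eigenvalue.

In [2], $F$ is minimized over $\mathcal X$ subject to $BX=0$. In our setting this may be infeasible. Let $v$ be the point of least norm in the closure of $B\mathcal X$. For $X\in\mathcal X$, the projection inequality gives
$$\langle v,BX-v\rangle\ge0, \tag{2}$$
and hence
$$e(X):=\|BX\|^2-\|v\|^2=\|BX-v\|^2+2\langle v,BX-v\rangle\ge\|BX-v\|^2. \tag{3}$$
So $X\in\mathcal X$ has least disagreement exactly when $BX=v$. We consider
$$\min F(X)\quad\text{s.t.}\quad X\in\mathcal X,\ BX=v. \tag{4}$$
Its solution set is $\mathcal S$ and its optimal value is $F^*$. If all $\Omega_i$ are compact, then $\mathcal S$ is nonempty and compact.

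In general, (4) differs from (1). The next lemma relates them when agreement is possible.

**Lemma 3.** *Let every $G_p$ be connected, and let $J$ be the set of $p$ for which $G_p$ has a negative cycle. Suppose that $a_{ij}=\sigma_i\sigma_j$ on $E_p$ for $p\notin J$, and that (1) stays feasible after adding the constraints $x_p=0$, $p\in J$. Then $v=0$. Moreover, $X\in\mathcal S$ if and only if $\sigma_ix^i=\omega_{S_i}$ for all $i$, where $\omega$ solves (1) with these added constraints.*

*Proof.* The equation $BX=0$ means that $x^i_p=a_{ij}x^j_p$ on every $E_p$. For $p\notin J$, this says that $\sigma_ix^i_p$ does not depend on $i\in V_p$. For $p\in J$, following a negative cycle gives $x^i_p=-x^i_p$, so by connectivity it says that all $x^i_p$ vanish. The two feasible sets therefore correspond, with equal costs. □

We say that (4) *has a multiplier* if some $X^*\in\mathcal S$ minimizes $F(X)+\langle\Lambda^*,BX\rangle$ over $\mathcal X$ for some $\Lambda^*$. This function is constant on $\mathcal S$, so every point of $\mathcal S$ then minimizes it. When $\mathcal S\ne\emptyset$, a multiplier exists if (4) has a feasible point in $\operatorname{ri}\mathcal X$, or if all $\Omega_i$ are polyhedral ([15], Theorem 28.2).

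**Algorithm 1** (Ren et al. [2]). Start from $X_0=0$, $\Lambda_0=0$ and repeat
$$X_{k+1}=\mathbf P_{\mathcal X}\{X_k-\alpha\nabla F(X_k)-\alpha(B^T\Lambda_k+LX_k)\},\qquad \Lambda_{k+1}=\Lambda_k+\alpha BX_k. \tag{5}$$

The gradient and the projection split over the agents, and the products with $B$ and $B^T$ involve only neighbors. The agents need not know $v$.

## 4 Convergence Analysis

Throughout this section Assumption 1 holds and
$$0<\alpha\le\tfrac23,\qquad 2\alpha l+\alpha(2-\alpha)\kappa_1<4. \tag{6}$$
This contains the range $\alpha\le1/2$, $\alpha<2/(2\kappa_1+l)$ of [2]. For $F=0$ and $\alpha<2/3$, it is the Chambolle–Pock bound of [16] with extrapolation parameter $(1-\alpha)/\alpha$, and we do not count the larger range as a contribution. Put
$$\beta=1-\tfrac14\alpha(2-\alpha)\kappa_1,\qquad b=\beta-\tfrac12\alpha l>0 .$$

After discarding the first iterate, we may assume $X_0\in\mathcal X$, with $\Lambda_0$ arbitrary. Write $d_k=X_{k+1}-X_k$ and $e_k=e(X_k)$. By (5), there are vectors $T_{k+1}$ such that
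$$d_k=-\alpha\big(\nabla F(X_k)+T_{k+1}+B^T\Lambda_k+LX_k\big),\qquad \langle T_{k+1},X-X_{k+1}\rangle\le0\quad\forall X\in\mathcal X. \tag{7}$$

**Lemma 4.** *Let sequences $Z_k,\Theta_k,g_k$ satisfy $Z_{k+1}-Z_k=-\alpha(g_k+B^T\Theta_k+LZ_k)$ and $\Theta_{k+1}=\Theta_k+\alpha BZ_k$. Put*
$$V_k=\|Z_k\|^2-\tfrac{\alpha^2}2\|BZ_k\|^2+\|\Theta_{k+1}\|^2.$$
*Then $V_k\ge\beta\|Z_k\|^2+\|\Theta_{k+1}\|^2$ and*
$$V_{k+1}-V_k\le-\beta\|Z_{k+1}-Z_k\|^2-2\alpha\langle g_k,Z_{k+1}\rangle .$$

*Proof.* The lower bound follows from $\alpha^2/2\le\alpha(2-\alpha)/4$. Write the recursion as
$$Z_{k+1}-Z_k+\alpha B^T\Theta_{k+1}+\alpha(1-\alpha)LZ_k+\alpha g_k=0$$
and take the inner product with $2Z_{k+1}$. With $y=BZ_k$ and $y'=BZ_{k+1}$, we have
$$\begin{aligned}
2\langle Z_{k+1}-Z_k,Z_{k+1}\rangle&=\|Z_{k+1}\|^2-\|Z_k\|^2+\|Z_{k+1}-Z_k\|^2,\\
2\alpha\langle\Theta_{k+1},y'\rangle&=\|\Theta_{k+2}\|^2-\|\Theta_{k+1}\|^2-\alpha^2\|y'\|^2,\\
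2\alpha(1-\alpha)\langle y,y'\rangle-\alpha^2\|y'\|^2&=\tfrac{\alpha^2}2(\|y\|^2-\|y'\|^2)+\tfrac{\alpha(2-3\alpha)}4\|y+y'\|^2-\tfrac{\alpha(2-\alpha)}4\|y'-y\|^2 .
\end{aligned}$$
The claim follows by dropping the nonnegative term in $\|y+y'\|^2$ and using $\|y'-y\|^2\le\kappa_1\|Z_{k+1}-Z_k\|^2$. □

Applying such an inequality to successive differences is a standard device [17]. It needs no solution.

**Lemma 5.** *Define $r_k\ge0$ by $r_k^2=\|d_k\|^2-\frac{\alpha^2}2\|Bd_k\|^2+\alpha^2e_{k+1}$. Then*
$$b\|d_k\|^2+\alpha^2e_{k+1}\le r_k^2\le\|d_k\|^2+\alpha^2e_{k+1},\qquad r_{k+1}^2+b\|d_{k+1}-d_k\|^2\le r_k^2. \tag{8}$$

*Proof.* Use Lemma 4 with $Z_k=d_k$, $\Theta_k=\alpha BX_k$ and
$$g_k=\nabla F(X_{k+1})-\nabla F(X_k)+T_{k+2}-T_{k+1}.$$
Then $V_k=r_k^2+\alpha^2\|v\|^2$. By (7) and Lemma 1, $\langle g_k,d_{k+1}\rangle\ge-\frac l4\|d_{k+1}-d_k\|^2$. □

From now on, for a given $X^*\in\mathcal S$ and a given vector $\Lambda^\circ$, we set
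$$Z_k=X_k-X^*,\qquad\Theta_k=\Lambda_k-k\alpha v-\Lambda^\circ .$$
Then $BZ_k=BX_k-v$, and Lemma 4 applies with
$$g_k=\nabla F(X_k)+T_{k+1}+B^T\Lambda^\circ+(k\alpha+1)B^Tv.$$
By (2) and (7),
$$V_{k+1}-V_k\le-\beta\|d_k\|^2-2\alpha\langle\nabla F(X_k)+B^T\Lambda^\circ,Z_{k+1}\rangle. \tag{9}$$

The next lemma takes the place of a multiplier.

**Lemma 6.** *Let $\mathcal S$ be bounded, $X^*\in\mathcal S$, $\theta\in(0,1)$, and*
$$h(X)=\theta(F(X)-F^*)+(1-\theta)\langle\nabla F(X^*),X-X^*\rangle.$$
*Then $h\le F-F^*$, and there are $\rho,c_0,M>0$ such that*
$$h(X)+M\|BX-v\|\ge c_0\|X-X^*\|\qquad\text{for }X\in\mathcal X,\ \|X-X^*\|\ge\rho. \tag{10}$$
*For every $\varepsilon>0$ there is $M_\varepsilon>0$ such that*
$$h(X)+M_\varepsilon\|BX-v\|\ge-\varepsilon\qquad\text{for all }X\in\mathcal X. \tag{11}$$

*Proof.* Convexity gives $h\le F-F^*$. On the feasible set of (4), optimality of $X^*$ gives $h\ge\theta(F-F^*)$. So $h$ is nonnegative on that set, and positive there outside $\mathcal S$.

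Choose $\rho$ so that $\mathcal S$ lies in the open ball of radius $\rho$ about $X^*$. The continuous functions $h_M(X)=h(X)+M\|BX-v\|$ are nondecreasing in $M$. At each point of the compact set $\{X\in\mathcal X:\|X-X^*\|=\rho\}$, they are positive for large $M$. By compactness, $h_M\ge c_0\rho$ on this set for some $M,c_0>0$. Since $h_M$ is convex and $h_M(X^*)=0$, (10) follows.

The same compactness argument, applied to $h_M+\varepsilon$ on $\{X\in\mathcal X:\|X-X^*\|\le\rho\}$, gives (11) on that set. Outside it, (11) follows from (10) by taking $M_\varepsilon\ge M$. □

**Theorem 1.** *Let Assumption 1 and (6) hold. Let $\{X_k\}$ be generated by Algorithm 1 on any undirected signed graph, with any signs $\sigma_i$.*

*(a) The sequence $\{X_k\}$ is bounded if $\mathcal S$ is nonempty and bounded, or if (4) has a multiplier.*

*(b) Whenever $\{X_k\}$ is bounded, $\mathcal S$ is nonempty, $\operatorname{dist}(X_k,\mathcal S)\to0$, $F(X_k)\to F^*$, and*
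$$\Big(\|BX_k\|^2-\min_{X\in\mathcal X}\|BX\|^2\Big)+\|X_{k+1}-X_k\|^2=O(1/k). \tag{12}$$

*(c) The sequence $\{X_k\}$ converges to a point of $\mathcal S$, and (12) holds with $o(1/k)$, in each of the following cases:*

- *(i) problem (4) has a multiplier;*
- *(ii) $\mathcal S$ is a single point;*
- *(iii) $\mathcal S$ is nonempty and bounded, and the data are faithfully convex.*

*Proof.* In Steps 1–4 we assume that $\mathcal S$ is nonempty and bounded, fix $X^*\in\mathcal S$, and take $\Lambda^\circ=0$. These steps and Lemmas 4–6 do not use the product structure of $\mathcal X$.

**Step 1: $\|Z_k\|+\|\Theta_k\|=o(\sqrt k)$.** Convexity and the descent lemma give
$$\langle\nabla F(X_k),Z_{k+1}\rangle\ge F(X_{k+1})-F^*-\tfrac l2\|d_k\|^2 .$$
Lemma 1 gives
$$\langle\nabla F(X_k),Z_{k+1}\rangle\ge\langle\nabla F(X^*),Z_{k+1}\rangle-\tfrac l4\|d_k\|^2 .$$
Fix $\theta\in(0,1)$ with $\alpha l(1+\theta)/2\le\beta$, and add these inequalities with weights $\theta$ and $1-\theta$. Then (9) yields $V_{k+1}-V_k\le-2\alpha h(X_{k+1})$.

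Let $\bar X_k=\frac1k\sum_{j=1}^kX_j$, so that $\alpha k(B\bar X_k-v)=\Theta_{k+1}-\Theta_1$. By convexity of $h$ and (11),
$$V_k\le V_0-2\alpha k\,h(\bar X_k)\le V_0+2\alpha\varepsilon k+2M_\varepsilon\|\Theta_{k+1}-\Theta_1\| .$$
Since $2M_\varepsilon\|\Theta_{k+1}\|\le V_k/2+2M_\varepsilon^2$, we get $\limsup V_k/k\le4\alpha\varepsilon$ for every $\varepsilon>0$. Hence
$$s_k:=\frac{1+\|Z_{k+1}\|+\|\Theta_{k+1}\|}{\sqrt k}\to0. \tag{13}$$

**Step 2: the augmented Lagrangian along the iterates.** Put $u_k=\sqrt k\,r_k$ and
$$\Psi(X,\Lambda)=F(X)-F^*+\langle\Lambda,BX-v\rangle+\tfrac{1-\alpha}2e(X),\qquad\Psi_k=\Psi(X_k,\Lambda_k).$$
Equation (7) reads $\nabla_X\Psi(X_k,\Lambda_{k+1})+T_{k+1}=-d_k/\alpha$. With $K=1/\alpha+l+\kappa_1$, it follows that
$$\|\nabla_X\Psi(X_{k+1},\Lambda_{k+1})+T_{k+1}\|\le K\|d_k\|.$$
By convexity in $X$ and (7),
$$\Psi(X,\Lambda_{k+1})\ge\Psi_{k+1}-K\|d_k\|\,\|X-X_{k+1}\|\qquad\forall X\in\mathcal X. \tag{14}$$

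Taking $X=X^*$ gives $\Psi_{k+1}\le K\|d_k\|\|Z_{k+1}\|$. In the other direction, (2) and (3) give
$$\Psi_{k+1}\ge F(X_{k+1})-F^*-\|\Theta_{k+1}\|\|BZ_{k+1}\|.$$
By (3) and (8), both $\|d_k\|$ and $\|BZ_{k+1}\|$ are at most $cr_k$. Thus, for $k\ge1$,
$$F(X_{k+1})-F^*-cs_ku_k\le\Psi_{k+1}\le cs_ku_k,\qquad\|BZ_{k+1}\|\le cs_ku_k. \tag{15}$$

Next, using (14) at index $k-1$ with $X=X_{k+1}$,
$$\begin{aligned}\Psi_{k+1}-\Psi_k&=\Psi(X_{k+1},\Lambda_k)-\Psi_k+\alpha\langle BX_k,BZ_{k+1}\rangle\\&\ge-K\|d_{k-1}\|\|d_k\|+\alpha\langle BX_k,BZ_{k+1}\rangle .\end{aligned}$$
By (3), $2\langle BX_k,BZ_{k+1}\rangle=e_{k+1}+\|BZ_k\|^2-\|Bd_k\|^2$. Together with (8), this gives
$$r_k^2\le2\alpha(\Psi_{k+1}-\Psi_k)+c\big(\|d_{k-1}\|^2+\|d_k\|^2\big). \tag{16}$$

**Step 3: a bound on the residual in terms of the primal iterates alone.** For $k\ge1$, let $\delta_k=\max_{k\le j\le2k+1}\|Z_j\|$. As in the Landau–Kolmogorov inequality, we bound first differences by values and second differences. Summation by parts gives
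$$\sum_{j=k}^{2k}\|d_j\|^2=\langle d_{2k},Z_{2k+1}\rangle-\langle d_k,Z_k\rangle-\sum_{j=k+1}^{2k}\langle d_j-d_{j-1},Z_j\rangle .$$
By (8), each of $\|d_k\|^2$, $\|d_{2k}\|^2$ and $\sum_{j>k}\|d_j-d_{j-1}\|^2$ is at most $r_k^2/b$. The Cauchy–Schwarz inequality therefore bounds the right side by $3\delta_ku_k/\sqrt b$.

Now sum (16) over the indices $k+1,\dots,2k$. Since $r_j$ is nonincreasing,
$$u_{2k}^2\le4\alpha(\Psi_{2k+1}-\Psi_{k+1})+c\,\delta_ku_k. \tag{17}$$

Let $R_k=1+\max_{j\le k+1}\|Z_j\|$, which is nondecreasing. From (13), (15) and $u_{2k}\le\sqrt2\,u_k$, we get $\Psi_{2k+1}\le cu_k$. From (13), (15), $F-F^*\ge h$ and (11) with $\varepsilon=1$, we get $\Psi_{k+1}\ge-1-cu_k$. Hence (17) gives $u_{2k}^2\le c(1+R_{2k}u_k)$. The ratio $w_k=u_k/R_k$ thus satisfies
$$w_{2k}^2\le c_1(1+w_k)$$
for a constant $c_1$.

Choose $W\ge w_1$ with $W^2\ge c_1(1+W)$. By induction, $w_{2^j}\le W$ for all $j$. For $2^j\le k<2^{j+1}$ we have $u_k\le\sqrt2\,u_{2^j}$. Therefore
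$$u_k\le\sqrt2\,WR_k\qquad(k\ge1). \tag{18}$$

**Step 4: boundedness and optimality.** By (15) and (18),
$$h(X_{k+1})+M\|BZ_{k+1}\|\le F(X_{k+1})-F^*+M\|BZ_{k+1}\|\le cs_kR_k .$$
By (10) and (13), there is $k_0$ such that $\|Z_{k+1}\|\le\rho+R_k/2$ for $k\ge k_0$. It follows that $R_k\le\max\{R_{k_0},2+2\rho\}$, so $\{X_k\}$ is bounded.

By (18), $u_k$ is bounded, and (8) gives (12). By (13) and (15), $BX_k\to v$ and $\limsup F(X_k)\le F^*$. Every cluster point therefore lies in $\mathcal S$, which gives the remaining conclusions of (b).

If $X_k$ converges, take $X^*$ to be its limit. Then $\delta_k\to0$, and $\Psi_k\to0$ by (15). So (17) gives $u_{2k}\to0$, and monotonicity of $r_k$ gives $u_k\to0$. In this case (12) holds with $o(1/k)$.

**Step 5: proof of (b).** Assume only that $\{X_k\}$ is bounded. For $t\ge\sup_k\|X_k\|$, replacing $\mathcal X$ by $\mathcal X_t=\{X\in\mathcal X:\|X\|\le t\}$ does not change the iterates. Since $\mathcal X_t$ is compact, Steps 1–4 apply to it.

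Thus every cluster point $\hat X$ minimizes $\|BX\|$ over $\mathcal X_t$, and minimizes $F$ among these minimizers. As $t$ is arbitrarily large, $\hat X\in\mathcal S$. In particular, $\mathcal X_t$ and $\mathcal X$ have the same $v$ and the same $F^*$. This proves (b), and also the $o(1/k)$ bound for every convergent sequence $\{X_k\}$.

**Step 6: the case of a multiplier.** Take $\Lambda^\circ=\Lambda^*$ and any $X^*\in\mathcal S$. Then $\langle\nabla F(X^*)+B^T\Lambda^*,Z_{k+1}\rangle\ge0$. So (9) and Lemma 1 give $V_{k+1}\le V_k-b\|d_k\|^2$. Hence $V_k$ converges and $\{X_k\}$ is bounded, which completes (a).

We finish with Opial's argument. By (b), any two cluster points $X',X''$ lie in $\mathcal S$. Neither $BZ_k$ nor $\Theta_k$ depends on the choice of $X^*$. The two corresponding sequences $V_k$ therefore differ by $\|X_k-X'\|^2-\|X_k-X''\|^2$. This difference converges and has both $\pm\|X'-X''\|^2$ as subsequential limits. Thus $X'=X''$, proving case (i).

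**Step 7: cases (ii) and (iii).** Case (ii) follows from (a), (b) and Step 5.

In case (iii), $F$ is faithfully convex, and $\mathcal X$ is defined by finitely many faithfully convex inequalities $g(X)\le0$. Let $U$ be the subspace parallel to the affine hull of $\mathcal S$, let $P=\mathbf P_U$, and fix $Y\in\operatorname{ri}\mathcal S$.

Both $F$ and $BX$ are constant on $\mathcal S$. So is every constraint function with $g(Y)=0$, because it is convex and attains its maximum over $\mathcal S$ at a relative interior point. By faithful convexity and Lemma 2, $F$ and these functions $g$ are invariant under translations by $U$. In particular, $P\nabla F\equiv0$. Also $PB^T=0$.

Put $Y_k=X_k-P(X_k-Y)$. Since $\operatorname{dist}(X_k,\mathcal S)\to0$, we have $Y_k\to Y$. If $g(Y)=0$, then $g(Y_k)=g(X_k)\le0$. If $g(Y)<0$, then $g(Y_k)<0$ for large $k$. Thus $Y_k\in\mathcal X$ for large $k$.

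By (7), $Pd_k=-\alpha PT_{k+1}$. Taking $X=Y_{k+1}$ in (7) gives $\langle Pd_k,P(X_{k+1}-Y)\rangle\le0$. Hence $\|P(X_k-Y)\|$ is eventually nonincreasing. Since $Y_k\to Y$, the sequence $\|X_k-Y\|$ converges.

This holds for every $Y\in\operatorname{ri}\mathcal S$, and by density for every $Y\in\mathcal S$. Taking $Y$ to be a cluster point shows that $X_k\to Y$. □

For the networks considered in [2], Lemma 3 with $J=\emptyset$ gives the following.

**Corollary 1.** *Let Assumption 1 and (6) hold, let $a_{ij}=\sigma_i\sigma_j$ on $E$, and let every $G_p$ be connected. If $\Omega^*$ is nonempty and bounded, then, with no constraint qualification,*
$$\min_{\omega\in\Omega^*}\sum_i\|\sigma_ix^{i,k}-\omega_{S_i}\|\to0,\qquad\|BX_k\|^2=O(1/k),$$
*where $x^{i,k}$ is the estimate of agent $i$ at time $k$. If in addition the solution is unique or the data are faithfully convex, then $\sigma_ix^{i,k}\to\omega^*_{S_i}$ for one $\omega^*\in\Omega^*$ and all $i$.*

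Theorem 1 of [2] is the special case of Theorem 1(c)(i) for these networks. Here we read the relative interior condition of [2] in the usual sense: some $x$ satisfies $x_{S_i}\in\operatorname{ri}\Omega_i$ for all $i$. Examples 3 and 4 show that a relative interior point of the intersection alone would not suffice.

## 5 Examples

In all the examples, $\sigma_i=1$, $l=0$ and $\kappa_1\le4$. Hence every $\alpha\in(0,2/3]$ satisfies (6).

**Example 1 (an unbalanced network with no multiplier).** Take a triangle with three negative edges, $S_1=\{1,2\}$ and $S_2=S_3=\{1\}$. Let
$$f_1=x_2,\quad f_2=f_3=0,\quad\Omega_1=\{(x_1-2)^2+x_2^2\le1\},\quad\Omega_2=\Omega_3=\mathbb R .$$
Problem (1) is strictly feasible. For fixed $x^1_1=t$, the least value of $\|BX\|^2$ is $4t^2/3$, attained only when $x^2_1=x^3_1=-t/3$. Thus $\|v\|^2=4/3$, and $\mathcal S$ is the single point $x^1=(1,0)$, $x^2=x^3=-1/3$.

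Problem (4) has no multiplier, because no function $x_2+\lambda x_1$ is minimized over the disc at $(1,0)$. Nevertheless $X_k$ converges by Theorem 1(c)(ii), while $\Lambda_k/k\to\alpha v\ne0$.

The remaining examples have two agents joined by a positive edge, with
$$S_1=\{1,2,3\},\quad S_2=\{2\},\quad f_1=x_1,\quad f_2=0,\quad\Omega_2=\{0\},\quad 0\in\Omega_1 .$$
Write $x^{1,k}=(\xi_k,y_k,z_k)$. Then $v=0$, $BX_k=y_k$ and $\Lambda_{k+1}=\Lambda_k+\alpha y_k$. By (7), $x^{1,k+1}$ minimizes $m_k\xi+\mu_ky+\zeta_kz$ over $\Omega_1$, where
$$(m_k,\mu_k,\zeta_k)=(1,\Lambda_k+y_k,0)+(x^{1,k+1}-x^{1,k})/\alpha .$$
In particular, $z_{k+1}-z_k=\alpha\zeta_k$. If $\{X_k\}$ is bounded, Theorem 1(b) gives
$$m_k\to1,\qquad\mu_k-\Lambda_k\to0,\qquad\zeta_k\to0,\qquad\Lambda_{k+1}-\Lambda_k\to0. \tag{19}$$

**Example 2 (the exponent in (12) is optimal).** Fix $\varepsilon\in(0,1)$ and an integer $q\ge1/\varepsilon$. Let $\Omega_1=\{y\ge\xi^{2q},\ z=0\}$. Then $\mathcal S=\{0\}$, so (19) holds. For large $k$, the minimizing property gives
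$$m_k=2q\,\mu_k\,y_{k+1}^{1-1/(2q)} .$$
Suppose that $y_k^2=O(k^{-1-\varepsilon})$. Then $\mu_k=O(k^{(1-\varepsilon)/2})$ and $y_{k+1}^{1-1/(2q)}=O(k^{-1/2})$. Hence $m_k\to0$, contradicting (19). So $\|BX_k\|^2$ is not $O(k^{-1-\varepsilon})$.

**Example 3 (boundedness of $\mathcal S$ cannot be omitted in (a)).** Let $\Omega_1=\{\xi^2\le yz,\ y\ge0,\ z\ge0\}$. The solutions of (1) are the points $(0,0,z)$ with $z\ge0$.

A linear function that has a minimizer on a cone is nonnegative on that cone. Evaluating it at $(t,t^2,1)$ for all real $t$ gives $\mu_k,\zeta_k\ge0$ and $m_k^2\le4\mu_k\zeta_k$. If $\{X_k\}$ were bounded, (19) would give $\mu_k=O(k)$, and so $\zeta_k\ge c/k$ for large $k$. Then $z_k\to\infty$, a contradiction. The iterates are therefore unbounded.

**Example 4 (compactness does not give convergence to a point).** For $s\ge1$, let $p_\pm(s)=(2\pm\sin\log s)/s$. These functions are positive, have negative derivatives, and are convex, since
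$$s^3p_\pm''(s)=4\pm(\sin\log s-3\cos\log s)>0 .$$
Let $\Gamma_\pm$ be the curve $\{(sp_\pm'(s)-p_\pm(s),\,-p_\pm'(s),\,\pm1):s\ge1\}$ together with its limit point $(0,0,\pm1)$. Let $\Omega_1$ be the convex hull of $\Gamma_+\cup\Gamma_-$.

This set is compact, so (19) holds. It lies in $\{y\ge0\}$, and the solutions of (1) are the points $(0,0,z)$ with $|z|\le1$. By convexity of $p_\pm$,
$$\min_{\Gamma_\pm}(\xi+sy)=-p_\pm(s)<0\qquad(s\ge1). \tag{20}$$

The sequence $\Lambda_k$ is nondecreasing. If it had a finite limit $\Lambda$, a cluster point $(0,0,z)$ would minimize $\xi+\Lambda y$ over $\Omega_1$. This contradicts (20) with $s\ge\max\{1,\Lambda\}$. Hence $\Lambda_k\to\infty$, and $t_k=\mu_k/m_k$ satisfies $t_k/\Lambda_k\to1$.

If $z_{k+1}<1$, the minimum of $m_k\xi+\mu_ky+\zeta_kz$ over $\Gamma_-$ is at most its minimum over $\Gamma_+$. For large $k$, (20) then gives
$$\zeta_k\ge m_k\,\frac{\sin\log t_k}{t_k}.$$
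Let $I_j$ be the interval of indices $k$ with $\pi/3\le\log\Lambda_k-2\pi j\le2\pi/3$. Since the increments of $\Lambda_k$ tend to zero, $\sum_{k\in I_j}1/\Lambda_k\to\infty$ as $j\to\infty$.

If $j$ were large and $z_{k+1}<1$ throughout $I_j$, then $z_k$ would increase over $I_j$ by at least $\frac\alpha2\sum_{k\in I_j}1/\Lambda_k>2$. This is impossible, so $z_k=1$ infinitely often. The same argument, with the intervals for $\log\Lambda_k$ shifted by $\pi$, shows that $z_k=-1$ infinitely often. The iterates approach the solution set but do not converge.

## 6 Conclusion

For convex costs with Lipschitz gradients and step sizes satisfying (6), the algorithm of [2] selects the points of least cost among those of least signed disagreement, on every static undirected signed network, provided these points form a nonempty bounded set. The iterates themselves approach that set, and the excess squared disagreement is $O(1/k)$, with an optimal exponent. They converge to a point if, in addition, the solution is unique or the data are faithfully convex. When a multiplier exists, they converge without the boundedness assumption. We have not settled whether boundedness can also be removed for all faithfully convex data.
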